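# Divergence of the Ulm-like Cayley Transform Method on Ill-Conditioned Inverse Eigenvalue Problems near a Fold

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The Ulm-like Cayley transform method was proposed as a more stable alternative to methods that solve Jacobian equations. We study it, in exact arithmetic, on problems whose solutions lie at a small distance of order σ from a fold of the eigenvalue map. The initial error δ satisfies σ ≪ δ ≪ 1, and the initial approximate inverse has residual at most δ. In this limit the Cayley transform method converges from almost every direction. The Ulm-like method converges inside an explicit cone of directions, and leaves a fixed neighborhood for almost every other direction. No fixed number of extra updates of the inverse changes the cone. Under a nondegeneracy condition, which requires even dimension, all but a vanishing fraction of the escaping sequences tend to infinity. For each even n ≥ 4 we give an example in which the limiting fraction of convergent starting points is at most (3/4)^{(n−2)/4}, against 1 for the Cayley transform method.*

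**Keywords.** *inverse eigenvalue problem, Ulm's method, Cayley transform, nearly singular Jacobian, divergence.*

## 1 Introduction

Let $A_1,\dots,A_n$ be real symmetric $n\times n$ matrices. For $c\in\mathbb R^n$ put
$$A(c)=\sum_{j=1}^n c_jA_j,\tag{1.1}$$
and let $\lambda(c)$ be the vector of its eigenvalues in increasing order. Given $\lambda^*\in\mathbb R^n$, the inverse eigenvalue problem (IEP) asks for $c^*$ with
$$\lambda(c^*)=\lambda^*.\tag{1.2}$$
Applications, including the inverse Toeplitz eigenvalue problem, are surveyed in [2].

The Cayley transform method of Friedland, Nocedal and Overton [5] and its inexact version [1] solve an approximate Jacobian equation at every step. Following Ulm [14] and Hald [7], Shen and Li [11] replaced this solve by one Schulz update [10] of an approximate inverse. They proved local R-quadratic convergence when the given eigenvalues are distinct and the Jacobian at $c^*$ is nonsingular. They also argued that the method avoids the instability caused by ill-conditioned Jacobian equations. Related methods treat other eigenvector updates [12], multiple eigenvalues [13] and, with cubic convergence, inverse singular value problems [4]. These are local theorems under nonsingularity assumptions, and they do not describe what happens outside the small ball in which they apply.

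For Newton's method more is known. Reddien [9] and Griewank [6] proved convergence to singular zeros, in Griewank's case from almost every direction under a regularity condition. Decker and Kelley [3] obtained enlarged convergence domains at nearly singular zeros. These are the works closest to ours, and the splitting along the null vector used below comes from this literature.

Our purpose is to determine how far the theorem of [11] extends in this direction. We take prescribed eigenvalues near a fold of $\lambda(\cdot)$, as in Definition 2.1 and (2.5). There are then two nearby solutions. Both satisfy the hypotheses of [11], with inverse Jacobians of order $1/\sigma$. We start at distance $\delta$, with an approximate inverse of residual at most $\delta$, and let $\delta\to0$ and $\sigma/\delta\to0$. We prove the following.

- The Cayley transform method converges to one of the two solutions from almost every direction. This is the expected analogue of [3, 6].
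- The Ulm-like method converges for the directions in an explicit cone, and leaves a fixed neighborhood for almost all others. The cone is the same for hyperpower updates of every fixed order (Theorem 3.1). It has full measure only when a certain Hessian has rank one.
- Under condition (N) below, which requires $n$ to be even, all but a vanishing fraction of the escaping sequences tend to infinity (Theorem 3.2).

The last section gives an example in which the cone has exponentially small measure, and a Toeplitz example. All statements concern exact arithmetic. We make no claim about the inexact method of [1] or about two-step methods.

## 2 Ulm-like Cayley transform method near a fold

We write $\|\cdot\|$ for the 2-norm, $\mathbf B(c,\delta)$ for a ball, and $\operatorname{diag}(M)$ for the vector of diagonal entries of $M$. For orthogonal $P$, define the matrix $\mathcal J(P)$ by
$$\mathcal J(P)e=\operatorname{diag}(P^TA(e)P).$$
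Near a point where $A(c)$ has simple eigenvalues, $\lambda(c)$ and an orthogonal eigenvector matrix $Q(c)$ are analytic, and $J(c):=\lambda'(c)=\mathcal J(Q(c))$; see [5, 8].

Both algorithms below set $P_0=Q(c^0)$ and $J_k=\mathcal J(P_k)$. They update $P_k$ through the skew-symmetric matrix $Y_k$:
$$[Y_k]_{ij}=\frac{[P_k^TA(c^{k+1})P_k]_{ij}}{\lambda_j^*-\lambda_i^*}\quad(i\ne j),\qquad P_{k+1}=P_k(I+\tfrac12Y_k)(I-\tfrac12Y_k)^{-1}.\tag{2.1}$$
The signs of the columns of $P_0$ have no effect on $c^k$.

**Algorithm 1: Cayley transform method.** Given $c^0$, for $k=0,1,\dots$:

(a) Solve $J_kc^{k+1}=\lambda^*$.

(b) Compute $P_{k+1}$ by (2.1).

**Algorithm 2: Ulm-like Cayley transform method with update of order $p\ge2$.** Given $c^0$ and $B_0$, for $k=0,1,\dots$:

(a) Compute
$$c^{k+1}=c^k-B_kF_k,\qquad F_k=J_kc^k-\lambda^*.\tag{2.2}$$

(b) Compute $P_{k+1}$ by (2.1).

(c) Compute
$$S_k=I-B_kJ_{k+1},\qquad B_{k+1}=(I+S_k+\dots+S_k^{p-1})B_k.\tag{2.3}$$

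**Remark 2.1.** The case $p=2$ is Algorithm 3 of [11]. The case $p=3$ uses the Chebyshev update, and $p=2^j$ amounts to $j$ Schulz updates per step. With $R_k=I-B_kJ_k$ we have
$$R_{k+1}=S_k^p.\tag{2.4}$$
We regard Algorithm 1 as (2.2) with $B_k=J_k^{-1}$ and $R_k=0$.

**Definition 2.1.** A point $\bar c$ is a *fold* if $A(\bar c)$ has simple eigenvalues, $J(\bar c)$ has rank $n-1$ with right and left null vectors $v$ and $w$, and the form
$$H(e,e')=w^T\lambda''(\bar c)[e,e']$$
satisfies $H(v,v)\ne0$. We scale $w$ so that $H(v,v)=1$.

Fix a fold and a vector $h$ with $w^Th=1$. We consider the IEPs with
$$\lambda^*=\lambda(\bar c)+\tfrac12\sigma^2h,\qquad \sigma>0\text{ small}.\tag{2.5}$$
Define
$$\rho(e)=\frac{H(e,e)}{2H(e,v)^2},\qquad \mathcal C=\{e:\ 0<H(e,e)<4H(e,v)^2\}.\tag{2.6}$$
Thus $\mathcal C$ is the cone on which $0<\rho<2$. Let $\beta$ be the fraction of the unit ball that lies in $\mathcal C$.

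Finally, put $\bar Q=Q(\bar c)$, and let $\bar Y$ be the skew-symmetric matrix with
$$\bar Y_{ij}=\frac{[\bar Q^TA(v)\bar Q]_{ij}}{\lambda_j(\bar c)-\lambda_i(\bar c)}\qquad(i\ne j).$$
The following condition is needed only for divergence to infinity.

**(N)** $\bar Y$ is invertible, and $\chi:=w^T\operatorname{diag}(\bar Q^TA(v)\bar Q\,\bar Y^{-1})\ne0$.

**Remark 2.2.** In the limit considered below, $\rho(e)$ is the nontrivial eigenvalue of $J_0^{-1}J_1$. So $|1-\rho|<1$ is the classical condition for hyperpower iteration to invert the fixed matrix $J_1$. We shall show that this one test decides the local behavior, although $J_k$ keeps changing.

## 3 Convergence and divergence analysis

Let the columns of $V$ be a basis of $\{e:H(e,v)=0\}$. Write
$$c=\bar c+Vx+uv,\qquad z=(x,u)\in\mathbb R^{n-1}\times\mathbb R.$$
In the space of eigenvalues, use the basis formed by the columns of $J(\bar c)V$ and by $h$. From now on $F_k,J_k,B_k,R_k,S_k$ are expressed in these bases, which preserves the updates (2.2)–(2.4). Then $v=(0,1)^T$, $w^T=(0,1)$, and
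$$f(z):=\lambda(c)-\lambda^*=\Big(x+\varphi(z),\ \tfrac12(u^2+x^TDx-\sigma^2)+\psi(z)\Big).\tag{3.1}$$
Here $x^TDx=H(Vx,Vx)$. The functions $\varphi=O(\|z\|^2)$ and $\psi=O(\|z\|^3)$ are analytic and independent of $\sigma$.

Matrices are partitioned according to $(x,u)$. We write $M_{1\bullet}$ for the first $n-1$ rows of $M$ and $M_{2\bullet}$ for its last row. The blocks of $R_k$ and $S_k$ are written $R_{ij}$ and $S_{ij}$. Let $z_k=(x_k,u_k)$ represent $c^k$, and put
$$t_k=1-R_{22},\qquad r_k=u_{k+1}/u_k,\qquad \alpha_k=\sigma/|u_k|,\qquad \pi_k=\|P_k-Q(c^k)\|.$$
Constants in $O(\cdot)$, and the meaning of "small", depend only on the fixed data of Section 2 unless we indicate otherwise.

We need seven lemmas. The first shows that the Cayley step tracks the eigenvectors to second order.

**Lemma 3.1.** *For small $\sigma$ the IEP has solutions $c^\pm$ with coordinates $z^\pm=(0,\pm\sigma)+O(\sigma^2)$, and $\|f'(z^\pm)^{-1}\|$ has exact order $1/\sigma$. Let $z^*$ be either solution. If $z_k$ and $\pi_k$ are small, then*
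$$J_k=f'(z_k)+O(\pi_k),\qquad F_k=f(z_k)+O(\pi_k^2).\tag{3.2}$$
*If $z_{k+1}$ is also small, then*
$$\pi_{k+1}=O(\omega^2),\qquad \omega=\pi_k+\|z_k-z^*\|+\|z_{k+1}-z^*\|.\tag{3.3}$$

*Proof.* Replace $z$ by $\sigma z$ in (3.1), and divide the two components by $\sigma$ and $\sigma^2$. The result is analytic in $(z,\sigma)$, and at $\sigma=0$ it has the nondegenerate zeros $(0,\pm1)$. The implicit function theorem gives the first assertion.

An orthogonal matrix $U=I+O(\omega)$ has the form $I+X+O(\omega^2)$ with $X=O(\omega)$ skew-symmetric. For a bounded diagonal matrix $\Lambda$, therefore,
$$U\Lambda U^T=\Lambda+X\Lambda-\Lambda X+O(\omega^2).$$
The commutator has zero diagonal. Taking $U=P_k^TQ(c^k)$, with $\pi_k$ in place of $\omega$, gives the estimate for $F_k$. The estimate for $J_k$ holds because $\mathcal J$ is Lipschitz.

Next take $U=P_k^TQ(c^{k+1})$. Since $\lambda(c^{k+1})=\lambda^*+O(\omega)$, the off-diagonal entries give $Y_k=X+O(\omega^2)$. The Cayley transform of $Y_k$ is then $U+O(\omega^2)$, which is (3.3). □

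**Lemma 3.2.** *Put $\varepsilon_k=\|R_k\|+(\|z_k-z^*\|+\pi_k)/\sigma$. There is $\eta_0>0$, independent of small $\sigma$, such that either algorithm converges R-quadratically to $z^*$ if $\varepsilon_k\le\eta_0$ for some $k$.*

*Proof.* By Lemma 3.1, $J_k=f'(z^*)+O(\sigma\varepsilon_k)$, so $J_k^{-1}$ and $B_k$ are $O(1/\sigma)$. Also $F_k=J_k(z_k-z^*)+O(\sigma^2\varepsilon_k^2)$. Hence
$$z_{k+1}-z^*=R_k(z_k-z^*)+O(\sigma\varepsilon_k^2)=O(\sigma\varepsilon_k^2),\qquad \pi_{k+1}=O(\sigma^2\varepsilon_k^2).$$
Finally, $S_k=R_k-B_k(J_{k+1}-J_k)=O(\varepsilon_k)$. Thus $\varepsilon_{k+1}=O(\varepsilon_k^2)$. □

For $K\ge1$, call step $k$ *$K$-aligned* if $\alpha_k\le2$ and $\|x_k\|+\pi_k\le Ku_k^2$. Put
$$\Gamma(s)=\begin{pmatrix}I&0\\0&s\end{pmatrix},\qquad r_k^\circ=1-\tfrac12t_k(1-\alpha_k^2).$$

**Lemma 3.3.** *Suppose that step $k$ is $K$-aligned and $K|u_k|$ is small. Then $J_k^{-1}=(I+O(K|u_k|))\Gamma(1/u_k)$, and*
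$$\|x_{k+1}\|=O\big(u_k^2+K\|R_{11}\|u_k^2+\|R_{12}\||u_k|\big),\qquad r_k=r_k^\circ+O\big((|t_k|+\|R_{21}\|)K|u_k|\big).\tag{3.4}$$
*If step $k+1$ satisfies the same hypotheses and $r_k\ge1/3$, then $M=J_k^{-1}J_{k+1}$ satisfies*
$$M=\Gamma(r_k)+O(Kr_k|u_{k+1}|),\qquad M_{1\bullet}=(I,0)+O(|u_{k+1}|),\tag{3.5}$$
*and*
$$S_{1\bullet}=(I,0)-M_{1\bullet}+R_{1\bullet}M,\qquad S_{2\bullet}=(0,1)+R_{21}M_{1\bullet}-t_kM_{2\bullet}.\tag{3.6}$$
*The constants do not depend on $K$.*

*Proof.* By (3.1) and (3.2), $\Gamma(1/u_k)J_k=I+O(K|u_k|)$, and the upper rows of $J_k$ are $(I,0)+O(|u_k|)$. Moreover,
$$F_k=\big(x_k+O(u_k^2),\ \tfrac12(u_k^2-\sigma^2)+O(K|u_k|^3)\big).$$
These estimates show that $N=J_k^{-1}F_k=O(|u_k|)$ and determine its last component. Its other components follow from the upper rows of $J_kN=F_k$:
$$N=\big(x_k+O(u_k^2),\ \tfrac12u_k(1-\alpha_k^2)+O(Ku_k^2)\big).$$
Substitution in $z_{k+1}=z_k-N+R_kN$ proves (3.4).

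The first part of (3.5) follows from
$$M=(I+O(K|u_k|))\,\Gamma(r_k)\,(I+O(K|u_{k+1}|)).$$
The second follows from the upper rows of $J_kM=J_{k+1}$, because $|u_k|\|M\|=O(|u_{k+1}|)$. Finally, (3.6) is the identity $S_k=I-(I-R_k)M$. □

The next two lemmas treat positive and negative $t_k$.

**Lemma 3.4.** *For each sufficiently large $K$ there is $\eta_K>0$ with the following property. Either algorithm converges to $z^+$ or $z^-$ if, at some step, $|u_k|\le\eta_K$ and*
$$\begin{gathered}\tfrac12\le t_k\le1.01,\qquad \alpha_k\le1.01,\qquad \|x_k\|+\pi_k\le K^2u_k^2,\\ \|R_{11}\|\le K^3|u_k|,\qquad \|R_{12}\|\le K|u_k|,\qquad \|R_{21}\|\le K.\end{gathered}\tag{3.7}$$

*Proof.* We first show that (3.7) passes to step $k+1$ whenever $|u_k|\le3\eta_K$. The bounds on $t_k$ and $\alpha_k$ give
$$0.495\le r_k^\circ\le1.011,\qquad -0.021\le1-t_kr_k^\circ\le0.625,\qquad \alpha_k/r_k^\circ\le1.005.$$
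For the last inequality, use $r_k^\circ\ge0.495+0.505\alpha_k^2$ when $\alpha_k\le1$, and $r_k^\circ\ge(1+\alpha_k)/2$ otherwise.

By (3.4), $r_k=r_k^\circ+O_K(|u_k|)$, so $\alpha_{k+1}\le1.01$. By (3.3) and (3.4),
$$\|x_{k+1}\|+\pi_{k+1}=O(Ku_k^2)\le K^2u_{k+1}^2$$
for large $K$ and small $\eta_K$. This suffices for Algorithm 1.

For Algorithm 2, (3.5) and (3.6) give
$$S_{11}=O_K(|u_k|),\qquad S_{12}=r_kR_{12}+O(|u_k|)+O_K(u_k^2),$$
$$S_{21}=R_{21}+O_K(|u_k|),\qquad S_{22}=1-t_kr_k^\circ+O_K(|u_k|).$$
In particular, $|S_{22}|\le0.7$ and $\|S_{12}\|\le(K+O(1))|u_{k+1}|$. The upper rows and the last row of $R_{k+1}=S_k^p$ are, respectively,
$$S_{22}^{p-2}S_{12}(S_{21},S_{22})+O_K(u_k^2),\qquad S_{22}^{p-1}(S_{21},S_{22})+O_K(|u_k|).\tag{3.8}$$
For large $K$ and small $\eta_K$, this gives the three block bounds in (3.7) and $0.6\le t_{k+1}\le1.001$.

Next,
$$|u_{k+1}|-\sigma=(|u_k|-\sigma)\big(1-\tfrac12t_k(1+\alpha_k)\big)+O_K(u_k^2),$$
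where the second factor has modulus at most $3/4$. Thus $\Delta_k=\big||u_k|-\sigma\big|$ satisfies $\Delta_{k+1}\le0.8\Delta_k+O_K(\sigma^2)$. It follows that $|u_j|\le3\eta_K$ and (3.7) hold for all $j\ge k$, and that eventually $|u_j|=\sigma+O_K(\sigma^2)$.

From then on $r_j^\circ=1+O_K(\sigma)$. By (3.8), the last row of $R_j$ contracts by the factor $0.7$, up to an error $O_K(\sigma)$. Hence eventually $\varepsilon_j=O_K(\sigma)$, and Lemma 3.2 applies. □

Write $T_k=-t_k$. Given constants $K_0,T_*,\kappa$ and $K\ge K_0$, call step $k$ of Algorithm 2 *$K$-unstable* if it is $K$-aligned and
$$T_k\ge T_*,\qquad \alpha_k\le\tfrac12,\qquad K|u_k|\le\kappa,\qquad \|R_{1\bullet}\|\le K|u_k|T_k,\qquad \|R_{21}\|\le T_k.$$

**Lemma 3.5.** *Let $K_0,T_*$ be sufficiently large and $\kappa$ sufficiently small. If step $k$ is $K$-unstable, then*
$$r_k=r_k^\circ(1+O(K|u_k|)),\qquad \tfrac13T_k\le r_k\le T_k,\qquad \|x_{k+1}\|=O(K|u_ku_{k+1}|).\tag{3.9}$$
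*If also $KT_k|u_k|\le\kappa$, then step $k+1$ is $\max\{K/2,K_0\}$-unstable and*
$$T_{k+1}=\big((1+T_kr_k)^p-1\big)\big(1+O(K|u_{k+1}|)\big).\tag{3.10}$$

*Proof.* Since $3T_k/8\le r_k^\circ\le1+T_k/2$, (3.9) follows from (3.4).

Under the additional hypothesis, $K|u_{k+1}|\le\kappa$. By (3.3) and (3.9),
$$\|x_{k+1}\|+\pi_{k+1}=O(1+K/T_k)\,u_{k+1}^2\le\max\{K/2,K_0\}\,u_{k+1}^2.$$
Put $s=1+T_kr_k$. Equations (3.5) and (3.6) now give
$$S_{1\bullet}=s\,O(K|u_k|),\qquad S_{21}=s\,O(1/r_k+K|u_{k+1}|),\qquad S_{22}=s(1+O(K|u_{k+1}|)).$$
The blocks of $S_k^p$ satisfy the same estimates with $s^p$ in place of $s$. This proves (3.10). Since $|u_k|=|u_{k+1}|/r_k$, it also gives the required block bounds at step $k+1$ when $T_*$ is large and $\kappa$ is small. □

To follow the iterates far from $\bar c$, we use the saturation of the Cayley transform:
$$(I+\tfrac12Y)(I-\tfrac12Y)^{-1}=-I-4Y^{-1}+O(\|Y^{-1}\|^2).$$
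Suppose that $\bar Y$ is invertible. Suppose also that $\sigma$, $1/|u_{k+1}|$, $\|x_{k+1}\|/|u_{k+1}|$ and $\min_\pm\|P_k\pm\bar Q\|$ are all at most a small number $\tau$. Then $Y_k=u_{k+1}(\bar Y+O(\tau))$, and so
$$P_{k+1}=-P_k\Big(I+\frac4{u_{k+1}}\big(\bar Y^{-1}+O(\tau)\big)\Big).\tag{3.11}$$
Since $\mathcal J(-P)=\mathcal J(P)$, a very long step hardly changes the approximate Jacobian.

**Lemma 3.6.** *Let $\bar Y$ be invertible. For each $C\ge1$ there is $\tau>0$ with the following property. Suppose that at some step of Algorithm 2,*
$$S_m=\theta(v\ell^T+Z),\qquad \ell^Tv=1,\qquad \|\ell\|\le C,\qquad \|B_m\|\le C|\theta u_{m+1}|.$$
*Suppose also that $\sigma$, $\|Z\|$, $1/|\theta|$, $1/|u_{m+1}|$, $\|x_{m+1}\|/|u_{m+1}|$ and $\min_\pm\|P_{m+1}\pm\bar Q\|$ are at most $\tau$. Then $\|c^k\|\to\infty$.*

*Proof.* Constants here may depend on $C$. Put $\Pi=v\ell^T$. A matrix near $\Pi$ has a simple eigenvalue near $1$. This eigenvalue and its spectral projection are Lipschitz functions of the matrix [8].

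We show by induction that, for $k\ge m$, we can write $S_k=\theta_k(\Pi_k+N_k)$, where $\Pi_k$ is a rank-one projection, $\Pi_kN_k=N_k\Pi_k=0$, and
$$\|\Pi_k-\Pi\|,\ \|N_k\|,\ \min_\pm\|P_{k+1}\pm\bar Q\|\le\tau^{2/3},\qquad \|x_{k+1}\|\le\tau^{1/3}|u_{k+1}|,$$
$$|\theta_k|,\ |u_{k+1}|\ge2^{k-m-1}/\tau,\qquad \|B_k\|\le2C|\theta_ku_{k+1}|.$$
This holds at $k=m$, where the first three quantities are in fact $O(\tau)$.

Assume it holds up to $k$. By (2.3), $\|B_{k+1}\|=O(|\theta_k^pu_{k+1}|)$. The vector $\mathcal J(P_{k+1})\bar c-\lambda^*$ is $O(\tau^{2/3})$, so $F_{k+1}=J_{k+1}z_{k+1}+O(\tau^{2/3})$. Hence
$$z_{k+2}=S_k^pz_{k+1}+O(\tau^{2/3}\|B_{k+1}\|)=\theta_k^p\big(\Pi z_{k+1}+O(\tau^{2/3}|u_{k+1}|)\big).$$
Therefore
$$u_{k+2}=\theta_k^pu_{k+1}(1+O(\tau^{1/3})),\qquad \|x_{k+2}\|=O(\tau^{2/3}|u_{k+2}|),\qquad \|B_{k+1}\|=O(|u_{k+2}|).$$
By (3.11), $P_{k+2}=-P_{k+1}+O(1/|u_{k+2}|)$. Consequently
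$$S_{k+1}=S_k^p-B_{k+1}(J_{k+2}-J_{k+1})=\theta_k^p(\Pi_k+N_k^p)+O(1).$$
This gives
$$\theta_{k+1}=\theta_k^p+O(1),\qquad \Pi_{k+1}=\Pi_k+O(|\theta_k|^{-p}),\qquad N_{k+1}=N_k^p+O(|\theta_k|^{-p}).$$
The changes in $\Pi_j$, and in $P_j$ up to sign, sum to $O(\tau)$. The induction closes for small $\tau$, and $|u_k|\to\infty$. □

It remains to describe the first steps. Let $\mathcal K\subset\mathbb R^n$ be a compact set on which $H(e,v)\ne0$. For $\eta\le1$, consider initial data with
$$c^0=\bar c+\delta e,\quad e\in\mathcal K,\qquad 0<\delta\le\eta,\quad 0<\sigma\le\eta\delta,\qquad \|I-B_0J(c^0)\|\le\delta.\tag{3.12}$$
The last norm is taken in the original coordinates, and $B_0=J(c^0)^{-1}$ is allowed.

Put $\tilde\sigma=\sigma/\delta$ and
$$\tilde u_0=H(e,v),\qquad \tilde\rho=\rho(e)+\frac{\tilde\sigma^2}{2\tilde u_0^2},\qquad \tilde u_1=\tilde\rho\tilde u_0,\qquad \tilde t_1=1-(1-\tilde\rho)^p.$$
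As long as $\tilde u_k\ne0$, continue with
$$\tilde r_k=1-\tfrac12\tilde t_k(1-\tilde\sigma^2/\tilde u_k^2),\qquad \tilde u_{k+1}=\tilde r_k\tilde u_k,\qquad \tilde t_{k+1}=1-(1-\tilde t_k\tilde r_k)^p.\tag{3.13}$$

**Lemma 3.7.** *Fix $k\ge1$. For sufficiently small $\delta$, Algorithm 2 satisfies*
$$\|x_k\|+\pi_k=O(\delta^2),\qquad u_k=\delta\tilde u_k+O(\delta^2),\qquad R_k=\begin{pmatrix}0&0\\\gamma_k&1-\tilde t_k\end{pmatrix}+O(\delta),$$
*with constants depending on $\mathcal K$ and $k$. Here $\gamma_1$ is continuous in $(e,\tilde\sigma)$, and $\gamma_{k+1}=(1-\tilde t_k\tilde r_k)^{p-1}\gamma_k$. The first two estimates hold also for Algorithm 1 at $k=1$.*

*Proof.* The substitution
$$\hat z_j=z_j/\delta,\qquad \hat F_j=\Gamma(1/\delta)F_j/\delta,\qquad \hat J_j=\Gamma(1/\delta)J_j,\qquad \hat B_j=B_j\Gamma(\delta)$$
preserves the updates and the residuals $R_j$. Let
$$g(x,u)=\big(x,\ \tfrac12(u^2+x^TDx-\tilde\sigma^2)\big).$$
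While the $\hat z_j$ are bounded, Lemma 3.1 gives $\pi_j=O(\delta^2)$, $\hat F_j=g(\hat z_j)+O(\delta)$ and $\hat J_j=g'(\hat z_j)+O(\delta)$. Also $\hat B_0=g'(\hat z_0)^{-1}+O(\delta)$. The updates are polynomial. By induction, any fixed number of steps therefore agrees up to $O(\delta)$ with the same iteration applied to $g$, started from the exact inverse.

For $g$, the first step is a Newton step and ends at $(0,\tilde u_1)$. All Jacobians and approximate inverses have upper rows $(I,0)$. So $x$ remains zero afterwards, and the residuals have zero upper rows. The last diagonal entry of $S_0$ is $1-\tilde\rho$. For $j\ge1$, the Jacobian is $\Gamma(\tilde u_j)$ and the last row of $S_j$ is $(\gamma_j,1-\tilde t_j\tilde r_j)$. The stated recurrences follow from (2.4). □

We can now prove the main results.

**Theorem 3.1.** *Let $\bar c$ be a fold, let $\lambda^*$ be given by (2.5), and fix $p\ge2$. There is $r_*>0$ with the following property. For each compact set $\mathcal K$ on which $H(e,v)H(e,e)\ne0$, there is $\eta>0$ such that, for all data satisfying (3.12):*

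*(i) Algorithm 1 is well defined and converges to $c^+$ or $c^-$.*

*(ii) If $0<\rho<2$ on $\mathcal K$, Algorithm 2 converges to $c^+$ or $c^-$.*

*(iii) If $\rho\notin[0,2]$ on $\mathcal K$, some iterate of Algorithm 2 lies outside $\mathbf B(\bar c,r_*)$.*

*Proof.* (i) By Lemma 3.7, $|u_1|/\delta$ is bounded above and away from zero, and $\|x_1\|+\pi_1=O(\delta^2)$. Lemma 3.4 applies with $R_1=0$.

(ii) First take $\tilde\sigma=0$. Then $\tilde t_1\in(0,2)$. Whenever $\tilde t_k\in(0,2)$, we have $\tilde r_k>0$ and $\tilde t_k\tilde r_k\in(0,\frac12]$. Hence
$$\tilde t_k\tilde r_k(2-\tilde t_k\tilde r_k)\le\tilde t_{k+1}<1.$$
It follows that $\tilde t_{k+1}\ge1.2\,\tilde t_k$ for $\tilde t_k\le\frac12$, and $\tilde t_{k+1}\ge0.6$ for $\frac12\le\tilde t_k\le1$.

By compactness, there is $k_0$ such that $\tilde t_{k_0}\in[0.6,1]$ and $\tilde u_{k_0}\ne0$ throughout $\mathcal K$. Continuity in $\tilde\sigma$ and Lemma 3.7 give (3.7) at step $k_0$, for some $K=K(\mathcal K)$ and all small $\eta$. Now apply Lemma 3.4.

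(iii) Again take $\tilde\sigma=0$ first. Now $\tilde t_1\notin[0,2]$, so $\tilde t_1\tilde r_1<0$, $\tilde t_2<0$ and $\tilde u_2\ne0$. For $k\ge2$ we obtain $\tilde r_k>1$ and $\tilde t_{k+1}\le2\tilde t_k$. At each such step, $\|\gamma_k\|/(1-\tilde t_k)$ is multiplied by
$$\frac{1-\tilde t_k}{1-\tilde t_k\tilde r_k}.$$
This factor is less than $1$ and tends to $0$ uniformly on $\mathcal K$. So there is $k_0$ with $-\tilde t_{k_0}\ge2T_*$ and $\|\gamma_{k_0}\|\le|\tilde t_{k_0}|/2$ on $\mathcal K$.

By continuity and Lemma 3.7, step $k_0$ is $K$-unstable for some $K=K(\mathcal K)$ and all small $\eta$. During the next $\lceil\log_2K\rceil$ steps we have $T_k|u_k|=O(\delta)$. Lemma 3.5 then shows that step $k_1=k_0+\lceil\log_2K\rceil$ is $K_0$-unstable.

From that step on, $|u_k|$ grows at least geometrically until the first index $m\ge k_1$ with
$$K_0T_m|u_m|>\kappa.\tag{3.14}$$
Step $m$ is still $K_0$-unstable. By (3.9), $|u_{m+1}|>\kappa/(3K_0)$. This bound does not depend on $\mathcal K$, and it determines $r_*$. □

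**Theorem 3.2.** *In the setting of Theorem 3.1(iii), assume (N). For each $\varepsilon>0$, we can choose $\eta$ so that the following holds. For all $\delta,\sigma$ as in (3.12), there is a set $\mathcal E\subset\mathcal K$ of Lebesgue measure at most $\varepsilon$ such that Algorithm 2 gives $\|c^k\|\to\infty$ for every $e\in\mathcal K\setminus\mathcal E$ and every $B_0$ allowed by (3.12).*

*Proof.* Let $m$ be as in (3.14). We first prove divergence when, for a sufficiently large constant $L$,
$$|u_m|<1/L,\qquad |u_{m+1}|>L,\qquad |u_mu_{m+1}|\notin[1/L,L].\tag{3.15}$$
Here $T_m\ge r_m>L^2$. Since step $m$ is $K_0$-unstable, Lemma 3.3 and $B_m=(I-R_m)J_m^{-1}$ give
$$R_m=T_m\big(v\ell_1^T+O(1/L)\big),\qquad B_m=-\frac{T_m}{u_m}\big(vw^T+O(1/L)\big),$$
where $\ell_1^T=(R_{21}/T_m,1)$ is bounded.

Let $G$ represent the linear map $e\mapsto\operatorname{diag}(\bar Q^TA(e)\bar Q\bar Y^{-1})$, so that $w^TGv=\chi$. By (3.9) and (3.11),
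$$J_{m+1}-J_m=\frac8{u_{m+1}}\big(G+O(1/L)\big).$$
With $\ell_2^T=w^TG/\chi$, we obtain
$$S_m=T_m\big(v\ell_1^T+O(1/L)\big)+\frac{8\chi T_m}{u_mu_{m+1}}\big(v\ell_2^T+O(1/L)\big).$$
By (3.15), one of the two coefficients exceeds the other in modulus by a factor of order at least $L$. Call it $\theta$. In both cases
$$\|B_m\|=O(T_m/|u_m|)=O(|\theta u_{m+1}|).$$
The other hypotheses of Lemma 3.6 hold with $\tau=O(1/L)$. Fix $L$ so large that the lemma applies.

It remains to show that (3.15) rarely fails. Constants may now depend on $\mathcal K$ and $L$. Put $U_k=\delta|\tilde u_k|$ and $\tilde T_k=-\tilde t_k$. For small $\eta$ and $k\ge2$, both sequences increase and $U_k\ge2\sigma$.

In the variables $(\log U,\log\tilde T)$, the map (3.13) is Lipschitz on $U\ge2\sigma$, with a constant $L_p$ depending only on $p$. Indeed, the partial derivatives of $\log\tilde r$ lie in $[0,1]$, and
$$1\le\frac{d\log((1+s)^p-1)}{d\log s}\le p\qquad(s>0).\tag{3.16}$$
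We may assume that $T_*\ge6L_p$. Let $d_k$ be the distance between $(\log|u_k|,\log T_k)$ and $(\log U_k,\log\tilde T_k)$. Lemma 3.7 gives $d_{k_1}=O(|u_{k_1}|)$. By (3.9) and (3.10),
$$d_{k+1}\le L_pd_k+O(|u_{k+1}|),\qquad |u_{k+1}|\ge2L_p|u_k|\qquad(k_1\le k<m).$$
Thus $d_m=O(|u_m|)=O(1)$. Using (3.9) once more, we see that $|u_m|/U_m$ and $|u_{m+1}|/U_{m+1}$ are bounded above and away from zero.

By Lemma 3.7, $m\ge m_0(\delta)$ uniformly in the data, where $m_0(\delta)\to\infty$ as $\delta\to0$. Recall also that $|u_m|\le\kappa/K_0$ and $|u_{m+1}|>\kappa/(3K_0)$. So there is a constant $C$ such that failure of (3.15) implies
$$|\log U_k|\le C\quad\text{or}\quad|\log(U_kU_{k+1})|\le C\qquad\text{for some }k\ge m_0(\delta).\tag{3.17}$$
Let $\mathcal E$ be the set of $e\in\mathcal K$ satisfying (3.17). It does not depend on $B_0$.

Fix $\tilde u_0$, and let $\tilde\rho$ range over two fixed compact intervals, in $(-\infty,0)$ and $(2,\infty)$, that contain all its possible values. A prime denotes differentiation with respect to $|\tilde\rho|$.

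At $\tilde\sigma=0$, each of $|\tilde u_1|$, $|\tilde t_1|$ and $|\tilde r_1|$ has positive derivative. Hence $(\log U_2)'$ and $(\log\tilde T_2)'$ are bounded below by a positive constant. By continuity, this remains true for small $\tilde\sigma$. For $k\ge2$, (3.13) and (3.16) give inductively $(\log U_k)'>0$ and
$$(\log\tilde r_k)'\ge\frac{\tilde r_k-1}{\tilde r_k}(\log\tilde T_k)'\ge a(\log\tilde T_k)',\qquad (\log\tilde T_{k+1})'\ge(1+a)(\log\tilde T_k)',$$
with a fixed $a>0$. Thus $(\log U_k)'$ grows at least geometrically. The set of $\tilde\rho$ satisfying (3.17) therefore has measure
$$O\Big(\sum_{k\ge m_0(\delta)}(1+a)^{-k}\Big),$$
which tends to zero uniformly in $\tilde u_0$ and $\sigma$.

For fixed $\tilde u_0$, the variable $\tilde\rho$ is a translate of $\rho$. Writing $e=Vx+\tilde u_0v$, we have
$$\rho=\frac12+\frac{x^TDx}{2\tilde u_0^2}.\tag{3.18}$$
On $\mathcal K$ we have $\rho\ne\frac12$, so $Dx\ne0$. Hence $e\mapsto(\tilde u_0,\rho)$ is a submersion there, and it carries Lebesgue measure on $\mathcal K$ to an absolutely continuous finite measure. It follows that the measure of $\mathcal E$ tends to zero with $\eta$. □

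**Corollary 3.1.** *Fix a fold, $p\ge2$ and $\varepsilon>0$. There is $\eta>0$ such that, for the IEP (2.5) with $\sigma/\eta\le\delta\le\eta$, the ball $\mathbf B(c^+,\delta)$ contains:*

*(a) a set of relative measure at least $1-\varepsilon$ from which Algorithm 1 converges to $c^+$ or $c^-$;*

*(b) a set of relative measure at least $\beta-\varepsilon$ from which Algorithm 2 converges to $c^+$ or $c^-$;*

*(c) a set of relative measure at least $1-\beta-\varepsilon$ from which Algorithm 2 leaves $\mathbf B(\bar c,r_*)$ and, if (N) holds, tends to infinity.*

*Parts (b) and (c) hold for every $B_0$ with $\|I-B_0J(c^0)\|\le\delta$. Moreover, $\beta=1$ if and only if $H$ has rank one.*

*Proof.* The polynomials $H(e,v)$, $H(e,e)$ and $H(e,e)-4H(e,v)^2$ are nonzero at $v$, so their zero sets have measure zero. Exhaust the rest of the unit ball by compact sets, and apply the two theorems. Moving the center from $\bar c$ to $c^+$ changes relative measures by $O(\sigma/\delta)$.

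By (3.18), $\rho\equiv\frac12$ if $D=0$. If $D\ne0$, then $|\rho|>2$ on a nonempty open cone. □

**Remark 3.1.** By Lemma 3.2, Algorithm 2 converges from every point of a ball about $c^+$ of radius proportional to $\sigma$, that is, to $1/\|J(c^+)^{-1}\|$. Under (N), and among small radii, this order cannot be improved even if convergence is required only from a fixed fraction of the ball exceeding $\beta$. For Algorithm 1, any fixed fraction below $1$ is reached at a radius independent of $\sigma$.

## 4 Examples

In both examples, a fixed orthogonal similarity splits $A(c)$ into blocks
$$l_j(c)I+\begin{pmatrix}a_j(c)&b_j(c)\\b_j(c)&-a_j(c)\end{pmatrix}.$$
With $\zeta_j=(a_j,b_j)^T$, their eigenvalues are $l_j\pm\|\zeta_j\|$. Thus $w^T\lambda(c)$ equals $\sum_j\omega_j\|\zeta_j(c)\|$ plus a linear combination of the $l_j(c)$, for some weights $\omega_j$. If $\nu_j$ is a unit normal to $\zeta_j(\bar c)$, then
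$$H(e,e)=\sum_j\omega_j\frac{(\nu_j^T\zeta_j(e))^2}{\|\zeta_j(\bar c)\|}.\tag{4.1}$$

In the eigenbasis, the $j$th block of $A(v)$ has off-diagonal entry $\pm\nu_j^T\zeta_j(v)$. The matrix $\bar Y$ is invertible exactly when all these entries are nonzero. In that case, the $j$th block of $\bar Q^TA(v)\bar Q\bar Y^{-1}$ has diagonal $2\|\zeta_j(\bar c)\|(1,-1)$, and so
$$\chi=-2\sum_j\omega_j\|\zeta_j(\bar c)\|.\tag{4.2}$$

**Example 4.1 (an exponentially small cone).** Let $n=2m\ge4$, and take the unknowns to be $c=(a,b)\in\mathbb R^m\times\mathbb R^m$. Write $\langle a\rangle$ for the mean of the entries of $a$, and put
$$l_j(c)=4j\langle a\rangle+b_j-\langle b\rangle,\qquad j=1,\dots,m.$$
At $\bar c=(\mathbf 1,0)$, the eigenvalues are $3,5,\dots,2n+1$. Their derivatives in the direction $(a,b)$ are $l_j(a,b)\pm a_j$. The kernel of $J(\bar c)$ is therefore spanned by $v=(0,\mathbf 1)$.

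Since $\sum_jl_j=2m(m+1)\langle a\rangle$, we may take
$$w^T\lambda(c)=\frac1m\sum_j\sqrt{a_j^2+b_j^2}-\langle a\rangle.$$
By (4.1), $H(e,e)=\|b\|^2/m$ for $e=(a,b)$, so $\bar c$ is a fold. Condition (N) holds with $\chi=-2$. The prescribed eigenvalues $4j\pm(1+\sigma^2/2)$ have the form (2.5).

Let $\vartheta$ be the angle between $b$ and $\mathbf 1$. Then $\rho=1/(2\cos^2\vartheta)$, so $\mathcal C$ is given by $|\cos\vartheta|>1/2$. Let $\xi$ be a standard normal variable, and let $W$ be an independent chi-square variable with $m-1$ degrees of freedom. Then
$$\beta=\Pr(\xi^2>W/3)\le\mathbb E\,e^{-W/6}=\Big(\frac34\Big)^{(n-2)/4}.$$

For $n=100$, this bound is below $9\times10^{-4}$. Hence, when $\delta$ and $\sigma/\delta$ are sufficiently small, Algorithm 1 converges from more than $99.9\%$ of $\mathbf B(c^+,\delta)$. The method of [11] tends to infinity from more than $99.9\%$ of the same ball, even with $B_0=J(c^0)^{-1}$.

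**Example 4.2 (Toeplitz matrices).** Let $A(c)$ be the symmetric Toeplitz matrix with first column $c\in\mathbb R^4$. This is the family tested in [11], in dimension four. On symmetric and antisymmetric vectors it splits into blocks with
$$l_\pm=c_1\pm\tfrac12(c_2+c_4),\qquad \zeta_\pm=\big(\tfrac12(c_4-c_2),\ c_2\pm c_3\big)^T.$$
At $\bar c=(0,1,2,-5)^T$ we have $\zeta_+=(-3,3)^T$ and $\zeta_-=(-3,-1)^T$. The eigenvalues $-2\pm\sqrt{18}$ and $2\pm\sqrt{10}$ are distinct. The Jacobian has rank three, with
$$v=(0,1,-2,-1)^T,\qquad w^T\lambda=\tfrac1{28}\big(3\sqrt{10}\,\|\zeta_-\|-\sqrt{18}\,\|\zeta_+\|+3(l_+-l_-)\big).$$

Put
$$X_1=-\tfrac14(e_2+2e_3+e_4),\qquad X_2=\tfrac1{20}(7e_2-6e_3-e_4).$$
These forms are proportional to $\nu_+^T\zeta_+(e)$ and $\nu_-^T\zeta_-(e)$, and both equal $1$ at $v$. By (4.1) and (4.2),
$$H(e,e)=\frac{15X_2^2-X_1^2}{14},\qquad \chi=-\frac67.$$
So $\bar c$ is a fold satisfying (N). Moreover,
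$$H(e,e)-H(e,v)^2=-\tfrac{15}{196}(X_1-X_2)^2,$$
which gives $\rho\le\frac12$. Up to a null set, the complement of $\mathcal C$ is therefore $\{X_1^2>15X_2^2\}$. Computing the angle between the two bounding hyperplanes gives
$$1-\beta=\frac1\pi\arctan\frac{10\sqrt2}{19}>0.2.$$
In the limit of Corollary 3.1, the Ulm-like method thus tends to infinity from more than one fifth of the starting points, while the fraction from which the Cayley transform method converges tends to one.

## References

[1] Z. J. Bai, R. H. Chan and B. Morini, *An inexact Cayley transform method for inverse eigenvalue problems*, Inverse Problems, 20 (2004), pp. 1675–1689.

[2] M. T. Chu and G. H. Golub, *Structured inverse eigenvalue problems*, Acta Numer., 11 (2002), pp. 1–71.

[3] D. W. Decker and C. T. Kelley, *Expanded convergence domains for Newton's method at nearly singular roots*, SIAM J. Sci. Statist. Comput., 6 (1985), pp. 951–966.

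[4] J. Fan, W. Shen, Y. Luo and E. Lou, *A Cayley-free two-step algorithm for inverse singular value problems*, arXiv:2602.00517, 2026.

[5] S. Friedland, J. Nocedal and M. L. Overton, *The formulation and analysis of numerical methods for inverse eigenvalue problems*, SIAM J. Numer. Anal., 24 (1987), pp. 634–667.

[6] A. O. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math., 35 (1980), pp. 95–111.

[7] O. H. Hald, *On a Newton–Moser type method*, Numer. Math., 23 (1975), pp. 411–426.

[8] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[9] G. W. Reddien, *On Newton's method for singular problems*, SIAM J. Numer. Anal., 15 (1978), pp. 993–996.

[10] G. Schulz, *Iterative Berechnung der reziproken Matrix*, Z. Angew. Math. Mech., 13 (1933), pp. 57–59.

[11] W. Shen and C. Li, *An Ulm-like Cayley transform method for inverse eigenvalue problems*, Taiwanese J. Math., 16 (2012), pp. 367–386. Numbering refers to the preprint of January 30, 2010.

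[12] W. P. Shen, C. Li and X. Q. Jin, *A Ulm-like method for inverse eigenvalue problems*, Appl. Numer. Math., 61 (2011), pp. 356–367.

[13] W. Shen, C. Li and X. Jin, *An Ulm-like Cayley transform method for inverse eigenvalue problems with multiple eigenvalues*, Numer. Math. Theory Methods Appl., 9 (2016), pp. 664–685.

[14] S. Ulm, *On iterative methods with successive approximation of the inverse operator*, Izv. Akad. Nauk Est. SSR, 16 (1967), pp. 403–411.
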